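# Limits of Run-to-Run Agreement for Laplacian Representations with Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized graph drawing removes the rotational ambiguity of learned Laplacian representations, so that independent training runs agree. Its guarantee needs distinct eigenvalues. We determine, within a factor of 6, how much agreement *any* accurate learner can guarantee from sampled transitions when ties are allowed. We assume that unequal eigenvalues within the representation are separated and that a gap follows the last one. We take the worst case over symmetric environments of all finite sizes, as the error tends to zero. Agreement is the expected sum of squared cosines between two independent runs over the $m$ non-constant dimensions, so identical runs score $m$ and uniformly random rotations score 1.

The optimal guarantee lies between $\kappa(m)/6$ and $\kappa(m)$. Here $\kappa(m)\le\log_2(m+1)$ is the least number of terms from $\{1,2,2p,2p^2,\dots\}$ that sum to $m$, minimized over primes $p$. For $m\ge2$, random rotation is optimal exactly when $m=2p^a$. For the ten-dimensional representation ($m=9$), the optimal guarantee is exactly 2.

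## 1. Introduction

The Laplacian representation describes each state of a reinforcement learning (RL) environment by its entries in the $d$ smallest eigenvectors of the graph Laplacian. Wu et al. (2019) learn it from transitions by graph drawing, which determines the eigenvectors only up to a rotation. Wang et al. (2021) give the terms of this objective decreasing coefficients. They prove that the eigenvectors become the unique minimizer, up to signs, when the eigenvalues are distinct. They also introduce a metric, SimRUN, and use it to show that independent runs return nearly the same representation.

With repeated eigenvalues the minimizer is no longer unique. This alone does not prevent agreement between runs, since a learner can break ties. For example, it can project fixed vectors onto each estimated eigenspace and orthonormalize them. Such a rule works on generic tied environments, so one might expect a better objective or a randomized rule to work on all of them.

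We show that this is impossible. When the eigenvalues are distinct and separated, all $m=d-1$ non-constant dimensions can be reproduced. Once ties are allowed, no accurate learner can guarantee agreement noticeably above $\log_2 d$ on all sufficiently large environments, however many samples it draws.

The right order is given by
$$
\kappa(m)=\min_{p\text{ prime}}\ \min\{k:\ m\text{ is a sum of }k\text{ terms from }\{1,2,2p,2p^2,\dots\}\},
$$
where terms may repeat. The limit $\kappa(m)$ follows from a known Borsuk–Ulam theorem for $p$-groups. Our main technical result is the converse: agreement arbitrarily close to $\kappa(m)/6$ is attainable for every number of states, provided that the nonzero gaps are bounded below. We also find exact values for two infinite families of dimensions.

Sec. 2 defines the problem. Sec. 3 states the theorems with proof sketches, and Sec. 4 analyzes their consequences. Sec. 5 discusses earlier work and Sec. 6 concludes. Full proofs are in the Appendix.

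## 2. Background

### 2.1 Laplacian Representation in RL

An *environment* on $n$ states is a symmetric stochastic matrix $T$, the transition matrix of the data-collecting policy. Its Laplacian is $L=I-T$. We number the eigenvalues from zero, as $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}$, and discard the constant eigenvector. Throughout, $m=d-1\ge2$ and $n>d$.

A representation is an element of
$$
\mathcal V_n=\{U=(\mathbf u_1,\dots,\mathbf u_m)\in\mathbb R^{n\times m}:\ U^\top U=I,\ \mathbf 1^\top U=0\}.
$$
Its excess in the generalized graph drawing objective is
$$
\mathrm{Ex}_L(U)=\sum_{i=1}^m(m-i+1)(\mathbf u_i^\top L\mathbf u_i-\lambda_i)\ \ge 0 .
$$

For $\gamma>0$, let $\mathcal E(n,\gamma)$ be the class of environments with
$$
\lambda_1\ge\gamma,\qquad \lambda_{m+1}-\lambda_m\ge\gamma,\qquad \lambda_{i+1}-\lambda_i\in\{0\}\cup[\gamma,\infty)\quad(1\le i<m).
$$
On this class every relevant eigenspace can be estimated to any accuracy. Only the choice of a basis inside each eigenspace is at issue.

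### 2.2 Learners and Agreement

A *learner* $\mathcal A$ repeatedly chooses a state and observes a sampled successor. It may be adaptive and randomized, and it may depend on $n$, $\gamma$ and the target accuracy. It must halt almost surely on every environment and return some $U\in\mathcal V_n$. This includes learning from trajectories, with any network and optimizer, followed by orthonormalization. The learner is *$\varepsilon$-accurate* if $\mathbb E\,\mathrm{Ex}_L(U)\le\varepsilon$ on all of $\mathcal E(n,\gamma)$.

Let $U,U'$ be the outputs of two independent runs, and put $R_i=\mathbb E\,\mathbf u_i\mathbf u_i^\top$. With $\|\cdot\|$ the Frobenius norm, define
$$
\mathrm{Agr}(\mathcal A,L)=\sum_{i=1}^m\mathbb E\langle\mathbf u_i,\mathbf u_i'\rangle^2=\sum_{i=1}^m\|R_i\|^2 .
$$
Signs do not affect this quantity. A uniformly random rotation of the true eigenvectors has agreement 1.

SimRUN is the mean absolute cosine over all $d$ dimensions, including the constant one. By Cauchy–Schwarz,
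$$
\mathbb E\,\mathrm{SimRUN}\le\big(1+\sqrt{m\,\mathrm{Agr}}\big)/d. \tag{1}
$$

The best agreement that can be guaranteed at every size and accuracy is
$$
\sigma(m)=\inf_{n,\gamma,\varepsilon}\ \ \sup_{\mathcal A\ \varepsilon\text{-accurate}}\ \ \inf_{L\in\mathcal E(n,\gamma)}\mathrm{Agr}(\mathcal A,L),
$$
where $\varepsilon>0$ and the class is nonempty.

## 3. Main Results

**Theorem 1.** *For each $m$ there is $n_0(m)$ with the following property. Let $n\ge n_0(m)$ and $\gamma\le1/(8m)$. Every $\varepsilon$-accurate learner has an environment in $\mathcal E(n,\gamma)$ on which*
$$
\mathrm{Agr}\le\kappa(m)+16m\varepsilon .
$$
*All transition probabilities of this environment lie in $[1/(2n),\,3/(2n)]$.*

*Proof sketch.* The matrices $R_i$ depend continuously on the environment. We move an $m$-fold eigenspace through a highly connected family. At some member, the compressions of all the $R_i$ to the eigenspace are invariant under a $p$-group with $\kappa(m)$ irreducible summands. Each summand contributes at most 1 to the agreement. Appendix A has the full proof.

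The arithmetic in this bound is intrinsic to the problem.

**Theorem 2.** *For all $n>d$ and $\gamma,\varepsilon,\eta>0$, some $\varepsilon$-accurate learner has $\mathrm{Agr}\ge\kappa(m)/6-\eta$ on all of $\mathcal E(n,\gamma)$. Consequently*
$$
\kappa(m)/6\ \le\ \sigma(m)\ \le\ \kappa(m).
$$

*Proof sketch.* We need a distribution of bases that varies continuously with the eigenspaces and stays concentrated. We build two spaces of orthogonal splittings, in which every splitting has at least $\kappa(m)$ parts. One space is acyclic in characteristic 2, and the other in every other characteristic. Their join is contractible, so a point of it can be chosen continuously, whatever $n$ is.

Interpolating between splittings could destroy concentration. To prevent this, we use a splitting into $j$ blocks only on cells of dimension at most $j+1$. Faces of that dimension in a transportation polytope consist of sparse matrices, so interpolation costs only a factor 3. The join costs a further factor 2. Appendix B has the full proof.

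**Theorem 3.** *We have $\sigma(m)=1$ if and only if $m=2p^a$ for a prime $p$ and an integer $a\ge0$. For odd $m$ we have $\sigma(m)\ge2$, with equality if $m=2p^a+1$.*

*Proof sketch.* The upper bounds are cases of Theorem 1. When $m\ne2p^a$, the Euler characteristics of the proper Grassmannians of $\mathbb R^m$ have no common divisor. This yields an equivariant map of degree zero, and from it a tie-breaking rule that never degenerates. Appendix C has the full proof.

## 4. Analysis

### 4.1 Dependence on the Dimension

Theorem 3 determines $\sigma$ for $3\le d\le12$: it equals 1 for odd $d$ and 2 for even $d$. Wang et al. (2021) use $d=10$. By Theorem 1 and (1), for large $n$ every sufficiently accurate learner then has an environment with expected SimRUN below $0.53$.

Binary expansion gives $\kappa(m)\le\log_2d$. For many dimensions this is nearly the true order.

**Proposition 1.** *There is $c_0>0$ such that, for all large $x$, at least half of the integers $m\le x$ satisfy $\kappa(m)>c_0\log x/\log\log x$.*

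### 4.2 Small Environments

Our proof gives no explicit value of $n_0(m)$. A weaker loss already occurs at an explicit, small size.

**Proposition 2.** *Let $n>3m/2$ and $\gamma\le1/(mn)$. Every $\varepsilon$-accurate learner has an environment in $\mathcal E(n,\gamma)$ on which $\mathrm{Agr}\le\lceil m/2\rceil+4mn\varepsilon$.*

For $d=3$, four states therefore force the agreement down to that of a random rotation, up to $O(\varepsilon)$. Both propositions are proved in Appendix D.

### 4.3 Role of the Assumptions

For a fixed learner, the failure is not confined to exact ties. Agreement is continuous in $T$ (Lemma 1), and the environment of Theorem 1 has positive entries. So for every $\eta>0$, the bound holds up to $\eta$ on a nearby environment with $\lambda_1<\dots<\lambda_{m+1}$. There the objective has a unique minimizer up to signs, although the gaps are small and depend on the learner.

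Theorem 1 also applies to any class that contains $\mathcal E(n,\gamma)$. The learners of Theorems 2 and 3 do need the lower bound on nonzero gaps, which lets them identify the multiplicities. We prove that these learners exist and make no claim about their running time.

The hard environments are dense weighted graphs. Our results do not concern any fixed gridworld, or runs that share a random seed drawn after the environment is chosen.

## 5. Related Works

Wang et al. (2021) break the rotational symmetry of graph drawing with coefficients. Gomez et al. (2024) use stop-gradients and dual variables instead, and their uniqueness theorem also assumes simple eigenvalues. Ma et al. (2023) propose rules for choosing bases in repeated Laplacian eigenspaces. Dym et al. (2024) show that continuous canonicalization is impossible for several group actions. We are not aware of an earlier minimax bound on run-to-run agreement inside repeated eigenspaces.

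Applying topological theorems to a learner's output distribution is an idea from work on replicability (Chase et al., 2023; Dixon et al., 2023). The shared-seed model is that of Impagliazzo et al. (2022).

The closest mathematical work concerns fields of quadratic forms over Grassmannians. Dol'nikov and Karasev (2011) prove that, in rank $2p^a$ and large ambient dimension, finitely many such fields are simultaneously scalar on some subspace. Theorem 1 adapts their argument to learners and to arbitrary rank. In odd rank, the degree-zero maps of Floyd and of Hsiang and Hsiang (1967) give counterexamples to that statement; see Burago et al. (2010). Theorem 3 uses such maps, and the telescope argument in that paper. Proposition 2 extends its line-field example.

These results concern whether a field can avoid being scalar. Theorem 2 gives, within a constant factor and in every rank, how concentrated a continuous distribution of bases can remain. Its cell attachments follow the method of Oliver (1975); see also Leary and Nucinkis (2010). The splitting in Lemma 6 is of the kind proved by Webb (1991). What we add is the dimension control by the number of blocks, the passage to orthogonal splittings with many parts, and the conversion of this control into agreement.

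## 6. Conclusion

The distinct-eigenvalue assumption behind the reproducibility of generalized graph drawing cannot be removed by any choice of objective or algorithm. When exact ties are allowed and the other gaps are bounded below, the best worst-case agreement over all sizes falls from $d-1$ to $\Theta(\kappa(d-1))$. An explicit bound on $n_0(m)$ and the exact value of $\sigma(12)$ remain open.

## A. Proof of Theorem 1

A *$G$-map* is a continuous equivariant map. We need three lemmas.

**Lemma 1.** *For any learner, each $R_i$ is a continuous function of $T$.*

*Proof.* There are countably many finite transcripts $x=((s_1,s_1'),\dots,(s_t,s_t'))$. The learner halts with transcript $x$ with probability $a(x)\prod_kT_{s_ks_k'}$. Neither $a(x)$ nor the law of the output given $x$ depends on $T$. These probabilities are continuous in $T$ and always sum to 1. By Scheffé's lemma, the output law is continuous in total variation. ∎

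**Lemma 2.** *Let $R\succeq0$ have trace 1, let $E$ have orthonormal columns, and put $\rho=E^\top RE$. Then $\|R\|^2\le\|\rho\|^2+2(1-\operatorname{tr}\rho)$.*

*Proof.* Extend $E$ to an orthonormal basis. Since $R_{ab}^2\le R_{aa}R_{bb}$, the entries outside the block $\rho$ contribute at most $1-(\operatorname{tr}\rho)^2$. ∎

The next lemma is a case of Lemma 1 of Dol'nikov and Karasev (2011). It goes back to Bartsch (1992) and Clapp and Marzantowicz (2000).

**Lemma 3.** *Let $P$ be a finite $p$-group and $V$ a finite-dimensional real representation of $P$. There is $N$ such that every $P$-map from the $N$-fold join $P^{*N}$ to $V$ takes a value in the fixed subspace $V^P$.*

*Proof of Theorem 1.*

**The group.** Write $m=d_1+\dots+d_k$, where $k=\kappa(m)$ and the terms lie in $\{1,2,2p,\dots\}$. By minimality, at most one term equals 1.

For a term $2p^e$, identify $\mathbb R^{2p^e}$ with $\mathbb C^{p^e}$. Take the finite $p$-group generated by the cyclic shift and the diagonal matrices of $p^2$-th roots of unity. The coordinate planes are inequivalent irreducible real representations of the diagonal subgroup, and the shift permutes them transitively. So this group acts irreducibly over $\mathbb R$. For a term 1, take the trivial group.

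Let $P\le O(m)$ be the product of these groups. Then $\mathbb R^m$ is a sum of $k$ inequivalent irreducible representations, with projectors $\Pi_1,\dots,\Pi_k$. By Schur's lemma, every $P$-invariant symmetric matrix is a linear combination of the $\Pi_a$.

Let $N$ be given by Lemma 3 for the space of $m$-tuples of symmetric $m\times m$ matrices, with $P$ acting by conjugation. Set $n_0=4m(N+1)$.

**The environments.** Put $h=\lfloor n/(2m)\rfloor\ge2(N+1)$. A point of $P^{*N}$ has the form $z=(t_1g_1,\dots,t_Ng_N)$, with $g_j\in P$, $t_j\ge0$ and $\sum_jt_j=1$. Let $\tau_j=t_1+\dots+t_j$ for $0\le j\le N$. For $l=1,\dots,h$, define
$$
w_l=\min\Big\{1,\ 2h\min_j|l/h-\tau_j|\Big\},\qquad F_l=w_l\,g_j^\top\quad\text{if }\tau_{j-1}<l/h<\tau_j .
$$
Set $F_l=0$ if $l/h$ equals some $\tau_j$. Each $F_l$ is continuous in $z$. Each $\tau_j$ makes at most one weight smaller than 1, so $Z:=2\sum_lw_l^2\ge h$.

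Stack the blocks $F_1,-F_1,\dots,F_h,-F_h$, pad with zero rows, and divide by $\sqrt Z$. This gives $E(z)\in\mathcal V_n$ with $E(gz)=E(z)g^\top$. Every row has squared norm at most $1/h\le4m/n$. Hence
$$
T(z)=\frac1n\mathbf 1\mathbf 1^\top+\frac1{8m}E(z)E(z)^\top
$$
is symmetric and stochastic, with entries in $[1/(2n),3/(2n)]$. It satisfies $T(gz)=T(z)$. Its Laplacian has eigenvalues $0$, then $1-1/(8m)$ with multiplicity $m$, and then 1. So it belongs to $\mathcal E(n,\gamma)$.

**The bound.** Put $\rho_i(z)=E(z)^\top R_iE(z)$, with $R_i$ evaluated at $T(z)$. By Lemma 1, $z\mapsto(\rho_i(z))_i$ is a $P$-map. By Lemma 3, at some $z$ we have
$$
\rho_i=\sum_a x_{ia}\Pi_a/d_a\qquad\text{for all }i .
$$
Each $\rho_i$ is positive semidefinite with trace at most 1, so $0\le x_{ia}\le1$. Orthonormality of the output gives $\sum_i\rho_i\preceq I$, so $\sum_ix_{ia}\le d_a$. Therefore
$$
\sum_i\|\rho_i\|^2=\sum_{i,a}x_{ia}^2/d_a\le k .
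$$
Accuracy gives
$$
\varepsilon\ge\mathbb E\,\mathrm{Ex}_L(U)\ge\frac1{8m}\sum_i(1-\operatorname{tr}\rho_i).
$$
Lemma 2 now yields $\mathrm{Agr}\le k+16m\varepsilon$. ∎

## B. Proof of Theorem 2

### B.1 From Equivariant Maps to Learners

A *pattern* $(m_1,\dots,m_c)$ lists the multiplicities among $\lambda_1,\dots,\lambda_m$. It divides the coordinates $1,\dots,m$ into consecutive *clusters*. The group $G=O(m_1)\times\dots\times O(m_c)$ acts freely on $\mathcal V_n$ by $g\cdot E=Eg^\top$. Define
$$
K=\operatorname{conv}\{(\mathbf q_1\mathbf q_1^\top,\dots,\mathbf q_m\mathbf q_m^\top):\ (\mathbf q_1,\dots,\mathbf q_m)\in G\},\qquad \Phi(\rho)=\sum_i\|\rho_i\|^2 .
$$
Thus $K$ is the set of *moment tuples* of probability measures on $G$. The group $G$ acts on $K$ by conjugation and preserves $\Phi$.

**Lemma 4.** *Suppose that for every pattern there is a $G$-map $\rho:\mathcal V_n\to K$ with $\Phi\circ\rho\ge s$. Then for all $\gamma,\varepsilon,\eta>0$, some $\varepsilon$-accurate learner has $\mathrm{Agr}\ge s-\eta$ on $\mathcal E(n,\gamma)$.*

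*Proof.* Fix $\delta>0$. A finite partition of unity gives a continuous family of probability measures $\nu_E$ on $G$ whose moment tuples are within $\delta$ of $\rho(E)$. Average over Haar measure to obtain
$$
\mu_E=\int_G g^{-1}\nu_{g\cdot E}\,dg .
$$
This family is weakly continuous, obeys the same error bound, and satisfies $\mu_{g\cdot E}=g\mu_E$. So the law of $EQ$, for $Q\sim\mu_E$, depends only on the subspaces spanned by the clusters of columns of $E$. By compactness, this dependence is uniformly continuous.

The learner samples each state equally often and forms the symmetrized empirical Laplacian, compressed to $\mathbf 1^\perp$. It takes the lowest $m$ eigenvectors $\hat E$. It obtains a pattern by cutting wherever consecutive eigenvalues differ by more than $\gamma/2$. It returns $\hat EQ$ with $Q\sim\mu_{\hat E}$.

Let the sample size grow. By the Weyl and Davis–Kahan inequalities, the pattern is correct with probability tending to 1, and the eigenspaces converge in probability. Both statements hold uniformly over $\mathcal E(n,\gamma)$. With exact eigenspaces, the excess is 0 and the agreement is $\Phi$ of the moment tuple of $\mu_E$. A small $\delta$ and a large sample therefore suffice. ∎

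We will use the following fact.

**(F)** *If $Y$ is a weakly contractible $G$-space, there is a $G$-map $\mathcal V_n\to Y$.*

Such a map is a section of a bundle with fiber $Y$ over the closed manifold $\mathcal V_n/G$, and it can be built cell by cell. It therefore suffices to find a weakly contractible $G$-space with a $G$-map to $K$ on which $\Phi\ge\kappa(m)/6$.

### B.2 A Complex with Controlled Dimensions

Fix a pattern and $b\in\{1,2\}$. Within each cluster, group the coordinates into *atoms* of size $b$, leaving at most one coordinate over. Let $r$ be the number of atoms and $\ell$ the number of leftover coordinates. Let $\Gamma\le G$ be the group that permutes the atoms within each cluster, preserving the order inside each atom.

A *partition* $\pi$ divides the atoms into $|\pi|$ blocks, each inside one cluster. Let $\Gamma_\pi\le\Gamma$ be the subgroup that preserves every block. Let
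$$
G_\pi=\prod_{B\in\pi}O(b|B|)\times O(1)^\ell\ \le G .
$$
Call $\pi$ *$p$-primary* if every $|B|$ is a power of $p$, with 1 allowed.

For $b=1$ the only *admissible prime* is 2. For $b=2$ all primes are admissible. A partition is *admissible* if it is $p$-primary for an admissible $p$. Since $m=\ell+\sum_Bb|B|$, the definition of $\kappa$ gives
$$
|\pi|+\ell\ge\kappa(m)\qquad\text{for admissible }\pi. \tag{2}
$$

**Lemma 5.** *There is a countable $\Gamma$-CW complex $X$ with these properties.*

1. *Every cell has stabilizer $\Gamma_\pi$ for some admissible $\pi$, and has dimension at most $|\pi|+1$.*
2. *If $p$ is admissible and $\pi$ is $p$-primary, then $X^{\Gamma_\pi}$ is $\mathbb F_p$-acyclic.*
3. *If $b=2$, then $X$ is $\mathbb Z$-acyclic.*

*Proof.* Start from the empty complex. Process the $\Gamma$-orbits of admissible partitions in increasing order of $j=|\pi|$. At the step for $\pi$, we attach only cells of type $\Gamma/\Gamma_\pi$. This leaves the fixed sets of earlier partitions unchanged. If $j\le1$, then $\Gamma_\pi=\Gamma$ and we add one point.

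Let $j\ge2$, let $Y$ be the current fixed set of $\Gamma_\pi$, and let $W=N_\Gamma(\Gamma_\pi)/\Gamma_\pi$. The group $W$ permutes the blocks of $\pi$ faithfully. Attaching an orbit of cells of type $\Gamma/\Gamma_\pi$ attaches a free $W$-orbit of cells to $Y$.

The existing cells of $Y$ come from strictly coarser partitions, so $\dim Y\le j$. Attach countably many free orbits of dimension at most $j$ to make $Y$ nonempty and $(j-1)$-connected. Its only reduced homology is now the countable free abelian group $H=H_j(Y;\mathbb Z)$. By the Hurewicz theorem, every element of $H$ is represented by a sphere.

Let $p$ be an admissible prime for which $\pi$ is $p$-primary, and let $P$ be a Sylow $p$-subgroup of $W$. We claim that $H/pH$ is projective over $\mathbb F_pP$. This is clear if $P=1$.

Otherwise, let $1\ne Q\le P$. Merging the blocks of $\pi$ along $Q$-orbits gives a strictly coarser $p$-primary partition $\pi'$. All stabilizers have the form in property 1, so $Y^Q=X^{\Gamma_{\pi'}}$. This set is $\mathbb F_p$-acyclic by induction. The sets $Y^Q$ are closed under intersection, so their union $Y'$ is $\mathbb F_p$-acyclic by Mayer–Vietoris. The relative chain groups $C_q=C_q(Y,Y';\mathbb F_p)$ are free over $\mathbb F_pP$, and
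$$
0\to H/pH\to C_j\to\dots\to C_0\to0
$$
is exact. Splitting it from the right proves the claim. Since $p\nmid[W:P]$, the module $H/pH$ is also projective over $\mathbb F_pW$.

There are two cases.

- *Either $b=1$ or some block has more than one atom.* Then $p$ is unique. Put $\Bbbk=\mathbb F_p$.
- *Otherwise $b=2$ and all blocks are singletons.* Then the claim holds for every prime. The Nakayama–Rim theorem (Serre, 1979, Ch. IX) says that a $\mathbb Z$-free $W$-module is projective if, for each $p$, its reduction mod $p$ is projective over a Sylow $p$-subgroup. So $H$ is projective over $\mathbb ZW$. Put $\Bbbk=\mathbb Z$.

In both cases, $H\otimes\Bbbk$ is a countably generated projective $\Bbbk W$-module. Attach a countably infinite family of free orbits of $j$-cells, each cell by a constant map. This adds a free summand of infinite rank. By Eilenberg's swindle, $H\otimes\Bbbk$ becomes free.

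Lift a basis of this module to spheres in $Y$, and attach a free orbit of $(j+1)$-cells along each. The new boundary map is an isomorphism onto $H\otimes\Bbbk$. So $Y$ becomes $\Bbbk$-acyclic, which completes the step. ∎

For the next two lemmas, let $\mathbb F=\mathbb F_2$ if $b=1$. If $b=2$, let $\mathbb F$ be $\mathbb Q$ or $\mathbb F_p$ with $p$ odd.

**Lemma 6.** *The augmented complex $C_*(X;\mathbb F)\to\mathbb F$ has a $\Gamma$-equivariant chain contraction.*

*Proof.* For $\mathbb Q$, use property 3 and average any contraction over $\Gamma$.

For $\mathbb F_p$, let $P$ be a Sylow $p$-subgroup of $\Gamma$. The orbits of any $Q\le P$ on the atoms form a $p$-primary partition $\pi$. Hence $X^Q=X^{\Gamma_\pi}$ is $\mathbb F_p$-acyclic.

Consider contravariant functors from the orbit category of $P$ to $\mathbb F_p$-vector spaces. Each functor $P/Q\mapsto C_q(X^Q;\mathbb F_p)$ is a direct sum of linearized representable functors, and so is projective. The constant functor is represented by $P/P$, and is also projective. The augmented complex of functors is thus a bounded exact complex of projectives, so it is contractible.

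Evaluating at $P/1$ gives a $P$-equivariant contraction. Average it over $\Gamma/P$. ∎

### B.3 Passing to Orthogonal Splittings

Write $\Gamma_{\pi(x)}$ for the stabilizer of $x\in X$. Define the $G$-space $\hat X=(G\times X)/\!\sim$ by
$$
(g\omega,x)\sim(g,\omega x)\quad(\omega\in\Gamma),\qquad (gg',x)\sim(g,x)\quad(g'\in G_{\pi(x)}).
$$
This replaces each orbit of cells $\Gamma/\Gamma_\pi\times D^q$ by $G/G_\pi\times D^q$. The attaching maps are well defined because $\Gamma_\pi\le G_\pi$, because $\omega G_\pi\omega^{-1}=G_{\omega\pi}$, and because coarsening $\pi$ enlarges $G_\pi$.

**Lemma 7.** *The space $\hat X$ is $\mathbb F$-acyclic.*

*Proof.* Let $\mathcal R$ be the polynomial ring over $\mathbb F$ with one variable for each atom. The variables have degree 1 if $b=1$ and degree 4 if $b=2$. Put $\Lambda=\mathcal R^\Gamma$. The cohomology of real flag manifolds (Borel, 1953a,b) and the Künneth formula give
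$$
H^*(G/G_\pi;\mathbb F)\cong\mathcal R^{\Gamma_\pi}\otimes_\Lambda\mathbb F. \tag{3}
$$
Here the elementary symmetric polynomials of a block are the Stiefel–Whitney classes ($b=1$) or Pontryagin classes ($b=2$) of its tautological bundle. For $b=2$, each cluster has at most one odd-dimensional part. In that case (3) follows from Borel's equal-rank formula for the oriented flag manifold, by taking invariants of the deck group, which is a 2-group. The description by characteristic classes shows that (3) is natural under permutation and merging of blocks.

Filter $\hat X$ by the finitely many skeleta of $X$. The term $E_1^{q,*}$ of the resulting spectral sequence is the product of the groups (3) over the orbits of $q$-cells. The positive-degree ideal of $\Lambda$ is finitely generated, so $\otimes_\Lambda\mathbb F$ commutes with graded products. Hence
$$
E_1^{q,*}=\operatorname{Hom}_\Gamma\big(C_q(X;\mathbb F),\mathcal R\big)\otimes_\Lambda\mathbb F,
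$$
where Hom is taken degree by degree. By naturality, $d_1$ is induced by the cellular boundary of $X$.

The contraction of Lemma 6 induces a $\Lambda$-linear homotopy equivalence from $\operatorname{Hom}_\Gamma(C_*(X;\mathbb F),\mathcal R)$ to $\Lambda$. It remains an equivalence after tensoring. So $E_2$ is $\mathbb F$, concentrated in bidegree $(0,0)$. ∎

### B.4 Keeping the Distribution Concentrated

**Lemma 8.** *There is a $G$-map $\hat X\to K$ on which $\Phi\ge\kappa(m)/3$.*

*Proof.* If there are no atoms, then $K$ is a point with $\Phi=m$. Assume $r\ge1$.

Let $\mathcal B$ be the polytope of doubly stochastic matrices indexed by atoms, with zero entries between different clusters. Let $\Gamma$ act by permuting rows. Write $\Pi_a$ for the coordinate projector of atom $a$. For $M\in\mathcal B$ and a coordinate $i$ in atom $s$, put
$$
\rho_i(M)=\frac1b\sum_aM_{as}\Pi_a .
$$
For a leftover coordinate $i$, let $\rho_i(M)$ be its coordinate projector.

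If $M$ is a permutation matrix, $\rho(M)$ is the moment tuple obtained by permuting the atoms and choosing a uniform orthonormal basis in each. By Birkhoff's theorem, $\rho(\mathcal B)\subseteq K$. Also
$$
\Phi(\rho(M))=\|M\|^2+\ell .
$$
The map $\rho$ is $\Gamma$-equivariant and sends $\Gamma_\pi$-fixed matrices to $G_\pi$-fixed tuples.

Let $C$ be the open convex set $\{M:\|M\|^2+\ell<\kappa(m)/3\}$. Any $\Gamma$-map $\theta:X\to\mathcal B\setminus C$ gives the required map, namely $[g,x]\mapsto g\rho(\theta(x))g^\top$. By property 1 of Lemma 5, we can construct $\theta$ cell by cell if $\mathcal B^{\Gamma_\pi}\setminus C$ is nonempty and $|\pi|$-connected for every admissible $\pi$. Fix such a $\pi$ and put $j=|\pi|$.

**The $(j+1)$-skeleton of $\mathcal B^{\Gamma_\pi}$ avoids $C$.** A point of this polytope has one common row $x_B\ge0$ for each block $B$, subject to
$$
\sum_sx_{Bs}=1,\qquad \sum_B|B|\,x_{Bs}=1 .
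$$
These equations have rank at most $j+r-1$. So a point in a face of dimension at most $j+1$ has at most $2j+r$ nonzero coordinates.

Let $\nu_B$ count the nonzero entries of $x_B$. Since $x_{Bs}\le1/|B|$, we have $\nu_B\ge|B|$. The count above gives $\sum_B(\nu_B-|B|)\le2j$. By Cauchy–Schwarz,
$$
\|M\|^2\ge\sum_B\frac{|B|}{\nu_B}\ge\sum_B\frac1{1+\nu_B-|B|}\ge\frac{j^2}{3j}=\frac j3 .
$$
The middle inequality is equivalent to $(|B|-1)(\nu_B-|B|)\ge0$. By (2), $M\notin C$.

**Connectivity.** Process the faces $F$ that meet $C$ in decreasing order of dimension. Choose a point of $C$ in the relative interior of $F$, and push $F\setminus C$ radially away from it onto $\partial F\setminus C$. By convexity, this motion stays outside $C$.

Thus $\mathcal B^{\Gamma_\pi}\setminus C$ deformation retracts onto the union of the faces that miss $C$. This subcomplex contains the $(j+1)$-skeleton of a nonempty contractible polytope. It is therefore nonempty and $j$-connected. ∎

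*Proof of Theorem 2.* Fix a pattern. Let $\hat X_1$ and $\hat X_2$ be the spaces built for $b=1$ and $b=2$, and let $Y=\hat X_1*\hat X_2$.

By Lemma 7, over each prime field one of the two factors is acyclic. So $Y$ is acyclic over every prime field, and hence over $\mathbb Z$. Both factors are connected, so $Y$ is simply connected. It is therefore weakly contractible.

Interpolate linearly between the two maps of Lemma 8 to obtain a $G$-map $Y\to K$. Positive semidefinite matrices have nonnegative inner products, so
$$
\Phi\big(t\rho+(1-t)\rho'\big)\ge t^2\Phi(\rho)+(1-t)^2\Phi(\rho')\ge\kappa(m)/6 .
$$
Fact (F) and Lemma 4 give the learner. The bound $\sigma(m)\le\kappa(m)$ is Theorem 1 with $\varepsilon\to0$. ∎

## C. Proof of Theorem 3

**Lemma 9.** *Let $S$ be the unit sphere of an orthogonal representation of $G=O(m)$, with $\dim S\ge2$. Suppose that $S$ contains a closed invariant submanifold $\mathcal M$ with $\chi(\mathcal M)=1$, whose components may have different dimensions. Then for every $n$ there is a $G$-map $\mathcal V_n\to S$.*

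*Proof.* Choose a smooth invariant function $\phi$ on $S$, with 0 a regular value, such that $\{\phi\le0\}$ is a tubular neighborhood of $\mathcal M$. Put
$$
F_t(z)=(\phi(z)+t)\,z+\nabla\phi(z),\qquad t\ge0 .
$$
The two terms are orthogonal, so $F_0$ has no zero. Hence $f=F_0/\|F_0\|$ is a $G$-map $S\to S$.

To compute its degree, perturb $\phi$ slightly to a Morse function, ignoring equivariance. For large $t$, the normalized map $F_t$ has degree 1. The zeros of $(t,z)\mapsto F_t(z)$ are the critical points $z$ with $t=-\phi(z)>0$. At such a zero, the derivative is the direct sum of 1 and the Hessian of $\phi$. Therefore
$$
1-\deg f=\sum_{\nabla\phi(z)=0,\ \phi(z)<0}(-1)^{\operatorname{index}(z)}=\chi(\mathcal M)=1 .
$$
So $f$ has degree zero and is null-homotopic.

The mapping telescope of $S\xrightarrow{f}S\xrightarrow{f}\cdots$ is then weakly contractible. By (F), it receives a $G$-map from $\mathcal V_n$. The image is compact and lies in a finite part of the telescope. That part retracts equivariantly onto its last copy of $S$. ∎

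*Proof of Theorem 3.* For a pattern with $c$ clusters, the moment tuple of Haar measure is $G$-fixed and has $\Phi=c$. Lemma 4 gives $\sigma(m)\ge1$. Theorem 1 then gives $\sigma(2p^a)=1$ and $\sigma(2p^a+1)\le2$.

For the remaining lower bounds, patterns with $c\ge2$ already reach 2. So we only need to treat $G=O(m)$. Write $\mathrm{Sym}_0$ for the traceless symmetric matrices. For a projector $\Pi\ne0,I$, let $\bar\Pi$ be its traceless part scaled to norm 1.

**Odd $m$.** The matrices $\bar\Pi$ with $\Pi$ of rank one form a copy of $\mathbb{RP}^{m-1}$, which has Euler characteristic 1. Lemma 9 gives a $G$-map from $\mathcal V_n$ to the unit sphere of $\mathrm{Sym}_0$.

For $B$ in this sphere, let $\Delta>0$ be the largest gap between consecutive eigenvalues. For $t\in(0,1)$, cut the ordered spectrum at every gap exceeding $t\Delta$. Let $\Pi_{i,t}$ be the spectral projector of the piece that contains the $i$-th eigenvalue. Put
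$$
\rho_i(B)=\int_0^1\frac{\Pi_{i,t}}{\operatorname{tr}\Pi_{i,t}}\,dt .
$$
Then $\rho(B)\in K$, and $\rho$ is equivariant. At each $B$, the integrand is continuous in $B$ for all but finitely many $t$. So $\rho$ is continuous by dominated convergence.

Suppose a largest gap follows position $a$. This gap is always cut. The first $a$ matrices $\rho_i$ have trace 1 and rank at most $a$, and the others have trace 1 and rank at most $m-a$. Hence $\Phi\ge2$, and Lemma 4 gives $\sigma(m)\ge2$.

**Even $m=2r$, with $r>1$ not a prime power.** Here $m\ge12$. Let
$$
V=\Big\{(B_1,\dots,B_m)\in\mathrm{Sym}_0^m:\ \sum_iB_i=0\Big\}\cong\mathrm{Sym}_0\otimes\mathbb R^{m-1}.
$$
For $0<a<r$, the Grassmannian of $2a$-planes in $\mathbb R^m$ has Euler characteristic $\binom ra$. Since $r$ is not a prime power, these numbers have greatest common divisor 1. Choose integers $t_a$ with $\sum_at_a\binom ra=1$.

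Take closed surfaces $\Sigma_a$ with $\chi(\Sigma_a)=t_a$, possibly disconnected or non-orientable. Embed them in one open hemisphere of the unit sphere of $\mathbb R^{m-1}$. The tensors $\bar\Pi\otimes x$, with $\operatorname{rank}\Pi=2a$ and $x\in\Sigma_a$, form an invariant submanifold of the unit sphere of $V$. The hemisphere condition makes this parametrization injective, so the submanifold has Euler characteristic 1. Lemma 9 gives a $G$-map from $\mathcal V_n$ to the unit sphere of $V$.

Let $\rho^0=(I/m,\dots,I/m)$, so that $K-\rho^0\subset V$. For a unit vector $B\in V$, the function $\sum_i\mathbf q_i^\top B_i\mathbf q_i$ on $O(m)$ has mean zero. Suppose it vanished identically. Swapping $\mathbf q_i$ and $\mathbf q_j$ would show that all eigenvalues of $B_i-B_j$ are equal. This forces $B_i=B_j$ for all $i,j$, and hence $B=0$, a contradiction.

So the support function of $K-\rho^0$ is positive on the unit sphere of $V$. Hence $K-\rho^0$ contains a closed ball of some radius $\delta_m>0$, which depends only on $m$. The $G$-map $B\mapsto\rho^0+\delta_mB$ takes the sphere into $K$, with $\Phi=1+\delta_m^2$. Lemma 4 gives $\sigma(m)\ge\min\{2,1+\delta_m^2\}>1$. ∎

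## D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $k=\lfloor c_0\log x/\log\log x\rfloor$. If $\kappa(m)\le k$, then $\lfloor m/2\rfloor$ is a sum of at most $k$ powers of one prime. We count such sums up to $x$.

Primes $p\le\sqrt x$ give at most $\sqrt x\,(2+\log_2x)^k=x^{1/2+c_0+o(1)}$ sums. For $p>\sqrt x$, each sum has the form $ap+a'$ with $0\le a,a'\le k$. By Chebyshev's bound on the number of primes, there are at most
$$
(k+1)\Big(1+\sum_{a=1}^kO\Big(\frac{x}{a\log x}\Big)\Big)=O(c_0x)
$$
of these. Each sum accounts for at most two values of $m$. Taking $c_0$ small proves the claim. ∎

*Proof of Proposition 2.* Put $r=\lfloor m/2\rfloor$, $c=\lceil m/2\rceil$ and $\gamma_0=1/(mn)$. Choose $r$ mutually orthogonal three-dimensional subspaces of $\mathbf 1^\perp$. If $m$ is odd, choose a further orthogonal line in $\mathbf 1^\perp$, with projector $\Pi_c$.

For $v\in(S^2)^r$ and $a\le r$, let $\Pi_a$ project onto the plane $v_a^\perp$ in the $a$-th subspace. Set
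$$
T(v)=\frac1n\mathbf 1\mathbf 1^\top+\gamma_0\sum_{a=1}^c(c+1-a)\Pi_a .
$$
The second term has operator norm at most $1/n$. So $T(v)$ is an environment, and it lies in $\mathcal E(n,\gamma)$.

Let $\rho_i$ be the compression of $R_i$ to the eigenspace of $\lambda_i$. By Lemma 1, the traceless parts of $\rho_1,\rho_3,\dots,\rho_{2r-1}$ form a continuous section of $\bigoplus_a\mathrm{Sym}_0(v_a^\perp)$ over $(S^2)^r$. Each summand is the complex square of the tangent bundle of its sphere. The Euler number is therefore $4^r\ne0$, and the section has a zero.

At this zero, each $\rho_{2a-1}$ with $a\le r$ equals $(t/2)I$ for some $t\in[0,1]$. Orthonormality gives $\rho_{2a}\preceq(1-t/2)I$. Hence
$$
\|\rho_{2a-1}\|^2+\|\rho_{2a}\|^2\le t^2/2+1-t/2\le1,
$$
and so $\sum_i\|\rho_i\|^2\le c$.

It remains to bound the mass outside the correct eigenspaces. Write $\mathrm{Ex}_L(U)=\sum_{k=1}^mD_k$, where $D_k=\sum_{i\le k}(\mathbf u_i^\top L\mathbf u_i-\lambda_i)\ge0$. If $k$ ends a cluster, let $\Pi_{\le k}$ project onto the first $k$ non-constant eigenvectors, and put
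$$
\delta_k=\sum_{i\le k}\|(I-\Pi_{\le k})\mathbf u_i\|^2 .
$$
Expanding in eigenvectors gives $D_k\ge(\lambda_{k+1}-\lambda_k)\delta_k=\gamma_0\delta_k$. Orthonormality gives $\sum_{i>k}\|\Pi_{\le k}\mathbf u_i\|^2\le\delta_k$. Summing over the ends of clusters,
$$
\sum_i(1-\operatorname{tr}\rho_i)\le2\,\mathbb E\sum_k\delta_k\le2\varepsilon/\gamma_0 .
$$
Lemma 2 now gives $\mathrm{Agr}\le c+4mn\varepsilon$. ∎
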